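# A Short Proof of Exact Convergence for Byzantine-Robust Differentially Private Federated SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The DPF-SGD algorithm of Lu and Wu combines private step sizes, decaying noise and a distance-based filter. Its main guarantee is convergence to the exact optimum in the presence of Byzantine agents. This guarantee is proved here by one short argument, valid for any number of local steps. Each retained Byzantine message is paired with a discarded non-faulty one, and the triangle inequality then yields a contraction on every sample path. The original mean-square bounds follow with better constants, as does almost sure convergence. No gradient-drift estimate, cross-term estimate or boundedness assumption is needed.

**Keywords:** Federated optimization, Byzantine robustness, Comparative elimination, Differential privacy

## 1. Introduction

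In federated optimization, agents improve a shared model on their own data and a coordinator combines the results. The messages may reveal private information, and some agents may send arbitrary vectors. Lu and Wu [1] address both problems with DPF-SGD. Their main result is a contraction inequality for the mean-square error, stated separately for one local step [1, Theorem 2] and for several [1, Theorem 3]. Exact convergence is deduced from it [1, Corollaries 1 and 2].

Their proof follows Gupta, Doan and Vaidya [2]. It writes the new model as an ideal gradient step plus noise, filter residuals and local drift, expands the squared error, and bounds the resulting terms. The single-step proof has seven parts. The multi-step proof requires a drift lemma and six more parts.

**Our contribution.** We dispense with this decomposition. The new model is an average of messages, so it is enough to bound the distance of each message from the optimum. Up to noise, a non-faulty message is closer to the optimum than the current model is. A retained Byzantine message can be farther, but only by the length of a non-faulty update. The gain and the loss are both proportional to the step size, and the non-faulty majority prevails. This has three benefits.

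- **One proof for all cases.** Theorem 1 contains both convergence theorems of [1].
- **Fewer hypotheses.** The gradients and iterates need not be bounded, and the noise need not be centered or independent.
- **A pathwise bound.** Almost sure convergence follows at once. It is announced in [1], although the formal statements there concern mean-square convergence.

Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the algorithm. Section 5 gives the convergence results, Section 6 treats privacy, and Section 7 concludes. The Appendix contains the proof of Theorem 1.

## 2. Related Work

### 2.1. Privacy and Exact Accuracy

Our privacy argument is the standard one for composed Laplace mechanisms [3]. Huang, Mitra and Vaidya [4] applied it to distributed optimization over a compact domain. Nozari, Tallapragada and Cortés [5, 6] showed that exact convergence obstructs privacy over an infinite horizon. Section 6 uses these ideas and claims no new technique.

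### 2.2. Analyses of Byzantine-Robust Aggregation

Norm filtering and $2f$-redundancy were studied by Gupta and Vaidya [7, 8]. The filter in DPF-SGD is the comparative elimination rule of [2], applied to noisy messages. Comparing retained Byzantine updates with discarded non-faulty ones is the basic idea of that line of work. The analyses of local updates in [2, 9, 10] all start from a decomposition around a gradient step for the average objective. They impose curvature only on that average, so their results are not consequences of ours. We use the strong convexity of each local objective, which [1] assumes.

Zuo et al. [11] contract each non-faulty model toward the optimum separately, as we do, and then take a geometric median. Their aggregation bound loses a factor of at least two, which sufficiently many local steps must offset. Kuwaranancharoen and Sundaram [12] also combine a distance bound for a filter with the contraction of a gradient step.

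Our proof joins this agent-by-agent view to the comparison from [2, 7]. Making the comparison one-to-one also leaves a noise term that does not depend on which messages survive.

## 3. Preliminaries and Problem Formulation

### 3.1. System Model

There are $N$ agents and a coordinator. A set $\mathcal H$ of at least $N-f$ agents is non-faulty. Each $i\in\mathcal H$ holds a differentiable function $q^i:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $\mathbf w^*$ of $\sum_{i\in\mathcal H}q^i$. The following assumptions hold for all $i\in\mathcal H$ and $\mathbf w,\mathbf w'\in\mathbb R^d$, with $0<\mu\le L$.

**Assumption 1 (Smoothness).** $\|\nabla q^i(\mathbf w)-\nabla q^i(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$.

**Assumption 2 (Strong convexity).** $\langle\nabla q^i(\mathbf w)-\nabla q^i(\mathbf w'),\mathbf w-\mathbf w'\rangle\ge\mu\|\mathbf w-\mathbf w'\|^2$.

**Assumption 3 (Common minimizer).** $\nabla q^i(\mathbf w^*)=0$.

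Assumption 3 is the form in which [1] uses *$2f$-redundancy*. That condition requires $\mathbf w^*$ to minimize $\sum_{i\in\mathcal S}q^i$ whenever $\mathcal S\subseteq\mathcal H$ and $|\mathcal S|\ge N-2f$. For $f\ge1$ it implies Assumption 3: subtract the optimality conditions for $\mathcal H$ and $\mathcal H\setminus\{i\}$. Remark 2 discusses $f=0$.

### 3.2. Threat Model

For the convergence results, Byzantine agents may collude and send any vectors. They may know all objectives, step sizes and noise values.

## 4. The DPF-SGD Algorithm

The inputs are a model $\bar{\mathbf w}_0\in\mathbb R^d$, a number $\mathcal T\ge1$ of local steps, and deterministic factors $\gamma_k>0$. Round $k$ of [1, Algorithm 1] has two stages.

**Local training.** Each $i\in\mathcal H$ sets $\mathbf w^i_{k,0}=\bar{\mathbf w}_k$ and uses its private step size $\lambda^i_k$ to compute

$$\mathbf w^i_{k,t+1}=\mathbf w^i_{k,t}-\lambda^i_k\nabla q^i(\mathbf w^i_{k,t}),\qquad t=0,\dots,\mathcal T-1. \tag{1}$$

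It sends $\tilde{\mathbf w}^i_k=\mathbf w^i_{k,\mathcal T}+\gamma_k\mathbf n^i_k$, where $\mathbf n^i_k$ is a noise vector. As in the theorems of [1], the gradients are exact.

**Selection and aggregation.** The coordinator keeps the $N-f$ messages nearest to $\bar{\mathbf w}_k$, breaking ties arbitrarily. If $\mathcal F_k$ denotes the set of their senders, the new model is

$$\bar{\mathbf w}_{k+1}=\frac1{N-f}\sum_{j\in\mathcal F_k}\tilde{\mathbf w}^j_k. \tag{2}$$

## 5. Convergence Analysis

**Noise model.** Only a second-moment bound is required.

**Assumption 4.** $\mathbb E\|\mathbf n^i_k\|^2\le\sigma^2$ for all $i\in\mathcal H$ and $k\ge0$.

Fix once and for all a set $\mathcal G\subseteq\mathcal H$ of exactly $N-f$ agents, and write

$$r_k=\|\bar{\mathbf w}_k-\mathbf w^*\|,\qquad R_k=(\mathbb E\,r_k^2)^{1/2},\qquad \xi_k=\frac1{N-f}\sum_{i\in\mathcal G}\|\mathbf n^i_k\|.$$

By convexity, $\mathbb E\,\xi_k^2\le\sigma^2$. To pass to limits we use a classical fact (see [13, Section 2.2]).

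**Lemma 1.** *Let $x_k\ge0$ satisfy $x_{k+1}\le(1-\alpha_k)x_k+\beta_k$, where $0<\alpha_k<1$, $\sum_k\alpha_k=\infty$ and $\beta_k/\alpha_k\to0$. Then $x_k\to0$.*

*Proof.* Fix $\delta>0$. For large $k$ we have $\beta_k\le\delta\alpha_k$, so $(x_{k+1}-\delta)_+\le e^{-\alpha_k}(x_k-\delta)_+$. Hence $\limsup_k x_k\le\delta$. ∎

This replaces [1, Lemma 2], which assumes only $\beta_k\to0$ and fails for $x_k=1$, $\alpha_k=\beta_k=1/(k+2)$.

### 5.1. Any number of local steps ($\mathcal T\ge1$)

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that, for deterministic numbers $\hat\lambda_k>0$ and all $i\in\mathcal H$,*

$$\frac f{N-f}\le\frac\mu{6L},\qquad \frac23\hat\lambda_k\le\lambda^i_k\le\hat\lambda_k\le\frac\mu{10L^2\mathcal T}. \tag{3}$$

*Put $a_k=\mu\mathcal T\hat\lambda_k$. Then, on every sample path,*

$$r_{k+1}\le\Big(1-\frac{a_k}4\Big)r_k+\gamma_k\xi_k. \tag{4}$$

*Consequently,*

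$$R_{k+1}\le\Big(1-\frac{a_k}4\Big)R_k+\gamma_k\sigma, \tag{5}$$

*and, for any constant $\bar C_0\ge R_k/4$,*

$$\mathbb E\|\bar{\mathbf w}_{k+1}-\mathbf w^*\|^2\le\Big(1-\frac{\mu\mathcal T}4\hat\lambda_k\Big)\mathbb E\|\bar{\mathbf w}_k-\mathbf w^*\|^2+(8\bar C_0+\gamma_k\sigma)\gamma_k\sigma. \tag{6}$$

*If all $\gamma_k\le1$ and $\underline a=\inf_k a_k>0$, then $\bar C_0=\max\{R_0/4,\ \sigma/\underline a\}$ is admissible for every $k$.*

The proof is in the Appendix.

**Corollary 1.** *Under Assumptions 1–4 and (3), suppose that $\sum_k\hat\lambda_k=\infty$.*

1. *If $\gamma_k/\hat\lambda_k\to0$, then $\bar{\mathbf w}_k\to\mathbf w^*$ in mean square.*
2. *If $\sum_k(\gamma_k\sigma/\hat\lambda_k)^2<\infty$, then $\bar{\mathbf w}_k\to\mathbf w^*$ almost surely.*

*Proof.* For the first claim, apply Lemma 1 to (5). For the second, $\sum_k(\gamma_k\xi_k/a_k)^2$ has finite expectation, so $\gamma_k\xi_k/a_k\to0$ almost surely. Apply Lemma 1 to (4) on each such path. ∎

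### 5.2. Recovering the original statements

**Remark 1.** Theorem 2 of [1] assumes $\mathcal T=1$, $f/(N-f)<\mu/(6L)$ and $h\mu/(10L^2)\le\hat\lambda_k\le\mu/(10L^2)$. Theorem 3 of [1] assumes $\mathcal T>1$, $f/(N-f)<\mu/(12L)$ and a constant $\hat\lambda_k\le\mu/(16L^2\mathcal T)$. Both take $\gamma_k<1$ and $h\hat\lambda_k\le\lambda^i_k\le\hat\lambda_k$, with $h\in(2/3,1)$. In both cases (3) holds and $\underline a>0$.

Their conclusions have the contraction factor $1-\mu\mathcal T\hat\lambda_k/6$. The additive terms are $(8\bar C_0+5\gamma_k\sigma)\gamma_k\sigma$ and $O(\gamma_k\sigma+\gamma_k^2\sigma^2)$, respectively. Thus (6) implies both. In [1], the constant $\bar C_0$ enters through an assumed bound $r_k\le2\bar C_0$. Any such constant is admissible in (6), and Theorem 1 supplies an admissible constant without that assumption.

Since $\underline a>0$, the first condition of Corollary 1 reduces to $\gamma_k\to0$. This gives Corollaries 1 and 2 of [1]. The second reduces to $\sum_k\gamma_k^2\sigma^2<\infty$, which is part of [1, Assumption 4]. Almost sure convergence therefore holds under the original hypotheses too.

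**Remark 2.** For $f=0$, redundancy is an empty condition. The common minimizer, which the proofs in [1] also use, must then be assumed. For example, take two agents with objectives $(w-1)^2/2$ and $(w+1)^2/2$, step sizes $0.1$ and $0.09$, centered noise, and $\mathcal T=1$. Then $\mathbb E\bar w_{k+1}=0.905\,\mathbb E\bar w_k+0.005$. Hence $\mathbb E\bar w_k\to1/19$, whereas $w^*=0$.

## 6. Privacy Analysis

For completeness, we also prove the privacy guarantee [1, Theorem 4] and combine it with convergence.

### 6.1. $\epsilon$-Differential Privacy

Two problems are *adjacent* if they differ only in the objective of one non-faulty agent. They need not satisfy Assumption 3. The *transcript* consists of all messages and global models. It is *$\epsilon$-differentially private* if the probabilities of any event under adjacent problems differ by a factor of at most $e^\epsilon$.

In this section the step sizes are chosen independently of the objectives and the noise. Byzantine messages and tie-breaking depend only on observed messages and independent randomness. The coordinates of the vectors $\mathbf n^i_k$ are mutually independent, with Laplace density $e^{-|x|/b_k}/(2b_k)$.

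**Theorem 2.** *Suppose that $0<\lambda_k^i\le\hat\lambda_k$, and that the gradients in (1) have norm at most $L'$ for every model the coordinator can broadcast. If*

$$b_k\ge\frac{2\sqrt d\,L'\mathcal T\hat\lambda_kK}{\gamma_k\epsilon},\qquad 0\le k<K, \tag{7}$$

*then the transcript of the first $K$ rounds is $\epsilon$-differentially private.*

*Proof.* Condition on all randomness other than the noise. The transcript is then the same function of the non-faulty messages in both problems. Given the earlier rounds, the non-faulty messages of round $k$ are independent Laplace vectors of scale $\gamma_kb_k$, centered at the points $\mathbf w^i_{k,\mathcal T}$.

Only one center differs between the problems. By (1), it moves by at most $2\sqrt d\,L'\mathcal T\hat\lambda_k$ in $\ell_1$-norm. The ratio of the conditional densities is therefore at most $e^{\epsilon/K}$. Multiply over the $K$ rounds and integrate. ∎

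### 6.2. Privacy Together with Convergence

In [1], the bound $L'$ is assumed on all of $\mathbb R^d$, which no strongly convex function satisfies. Our convergence proof does not use that assumption. To obtain both guarantees at once, it suffices to project onto a bounded domain, as in [4].

**Corollary 2.** *Consider local objectives that satisfy Assumptions 1 and 2 and have their minimizers in a compact convex set $\mathcal W\ni\bar{\mathbf w}_0$ of diameter $D>0$. Let the coordinator project (2) onto $\mathcal W$. Assume (3), $\inf_k\hat\lambda_k>0$ and $\sum_k\gamma_k^2<\infty$. Given $K$ and $\epsilon$, choose a constant $b_k=b$ satisfying (7) with $L'=LD$.*

*Then the first $K$ rounds are $\epsilon$-differentially private. Whenever Assumption 3 holds, $\bar{\mathbf w}_k\to\mathbf w^*$ almost surely and in mean square.*

*Proof.* Step 1 of the Appendix, applied with an agent's own minimizer, shows that its local iterates stay within $D$ of that minimizer. Its gradients are thus bounded by $LD$, and Theorem 2 applies. Under Assumption 3 we have $\mathbf w^*\in\mathcal W$, so projection cannot increase $r_{k+1}$. Hence (4), (5) and Corollary 1 remain valid, with $\sigma^2=2db^2$. ∎

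**Remark 3.** The finite privacy horizon, present also in [1, Theorem 4], is necessary (compare [5, 6]). Let $\mathbb P_{\mathbf u}$ be the law of the run when every non-faulty objective is $\frac\mu2\|\mathbf w-\mathbf u\|^2$. For distinct $\mathbf u,\mathbf v\in\mathcal W$, the two problems are joined by $|\mathcal H|$ adjacent changes. Privacy of the infinite transcript would give the contradiction

$$1=\mathbb P_{\mathbf u}[\bar{\mathbf w}_k\to\mathbf u]\le e^{|\mathcal H|\epsilon}\,\mathbb P_{\mathbf v}[\bar{\mathbf w}_k\to\mathbf u]=0.$$

## 7. Conclusion

Exact convergence of DPF-SGD rests on two facts. Local gradient descent contracts toward the common minimizer, and a retained update is no longer than a discarded one. Averaging distances before taking squares or expectations turns these facts into a single recursion, which covers every number of local steps and both modes of convergence.

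## Appendix: Proof of Theorem 1

Fix a round and omit its index $k$ in Steps 1 and 2. By (3) and $\mu\le L$, we have $a\le1/10$.

**Step 1: A non-faulty agent.** For $i\in\mathcal H$, put $\mathbf x=\mathbf w^i_t-\mathbf w^*$ and $\mathbf g=\nabla q^i(\mathbf w^i_t)$. Assumptions 1–3 give $\langle\mathbf g,\mathbf x\rangle\ge\mu\|\mathbf x\|^2$ and $\|\mathbf g\|\le L\|\mathbf x\|$. By (3),

$$\|\mathbf x-\lambda^i\mathbf g\|^2\le\Big(1-\frac43\mu\hat\lambda+\frac1{10}\mu\hat\lambda\Big)\|\mathbf x\|^2\le e^{-6\mu\hat\lambda/5}\|\mathbf x\|^2.$$

The local iterates therefore stay within $r$ of $\mathbf w^*$, so each of the $\mathcal T$ steps has length at most $L\hat\lambda r$. Since $e^{-3a/5}\le1-\frac35a+\frac9{50}a^2\le1-\frac a2$, we obtain

$$\|\mathbf w^i_{\mathcal T}-\mathbf w^*\|\le\Big(1-\frac a2\Big)r,\qquad \|\mathbf w^i_{\mathcal T}-\bar{\mathbf w}\|\le\frac{La}\mu\,r. \tag{8}$$

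**Step 2: Pairing and averaging.** For $i\in\mathcal F\cap\mathcal G$, the first bound in (8) gives

$$\|\tilde{\mathbf w}^i-\mathbf w^*\|\le\Big(1-\frac a2\Big)r+\gamma\|\mathbf n^i\|. \tag{9}$$

Since $|\mathcal F|=|\mathcal G|$, we can pair the agents $j\in\mathcal F\setminus\mathcal G$ bijectively with the agents $i\in\mathcal G\setminus\mathcal F$. In each pair the filter kept $j$ and discarded $i$, so $\|\tilde{\mathbf w}^j-\bar{\mathbf w}\|\le\|\tilde{\mathbf w}^i-\bar{\mathbf w}\|$. The second bound in (8) now gives

$$\|\tilde{\mathbf w}^j-\mathbf w^*\|\le r+\|\tilde{\mathbf w}^i-\bar{\mathbf w}\|\le\Big(1+\frac{La}\mu\Big)r+\gamma\|\mathbf n^i\|. \tag{10}$$

Average (9) and (10) over $\mathcal F$. The noise of each member of $\mathcal G$ occurs exactly once. The fraction $\theta$ of terms of type (10) satisfies $\theta\le f/(N-f)\le\mu/(6L)\le1/6$. By (2) and the triangle inequality,

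$$r_{k+1}\le\Big(1-(1-\theta)\frac a2+\theta\frac{La}\mu\Big)r+\gamma\xi\le\Big(1-\frac{5a}{12}+\frac a6\Big)r+\gamma\xi.$$

This is (4).

**Step 3: Second moments.** Minkowski's inequality and $\mathbb E\,\xi_k^2\le\sigma^2$ turn (4) into (5). Squaring (5) and using $R_k\le4\bar C_0$ gives (6). For the last assertion, the stated constant satisfies $R_0\le4\bar C_0$ and $\gamma_k\sigma\le a_k\bar C_0$. Hence (5) gives $R_k\le4\bar C_0$ for all $k$ by induction. ∎
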